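\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\RSB}{\mathrm{RSB}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Prescribing glass transitions in mismatched inference:\\
a M\"untz theorem for the spin-glass model with Mattis interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Wigner spiked model decoded with a Rademacher prior, that is a Sherrington-Kirkpatrick model with Mattis interaction, and ask at which signal-to-noise ratios $\mu$ replica symmetry can be lost or regained. For every signal distribution with finite fourth moment, the transition points $\mu_n$ beyond some threshold are shown to satisfy $\sum_n1/\mu_n<\infty$. At large $\mu$ this is the only constraint: every increasing sequence for which $\sum_n1/\mu_n$ is small enough is exactly the set of transition points of some signal. This signal can be taken bounded, symmetric, of unit variance and arbitrarily close in distribution to the receiver's prior, the required smallness depending on how close. We also show that a Baire-generic signal density has infinitely many transitions.
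\end{abstract}

\section{Introduction}
In Bayes-optimal inference the overlap concentrates, after a negligible perturbation, whatever the strength of the signal \cite{BP}. A receiver who uses the wrong prior loses this protection, and the posterior may become a spin glass. For the Wigner spiked model with a Rademacher prior, Camilli, Contucci and Mingione \cite{CCM} computed the limiting pressure for every signal distribution with finite fourth moment. Their formula extends that of \cite{ChenF}, and was in turn extended to other priors and channels in \cite{GKKZ}. For centered Gaussian signals they also drew the phase diagram. In particular they proved that replica symmetry never breaks if the variance of the signal is at least one.

The variational formula is general, while the phase diagram is not. In this paper we ask how much of the latter survives for other signals. We fix the signal distribution, let the signal-to-noise ratio $\mu$ grow, and record the points where replica symmetry is lost or regained. Our main result characterizes the sets that arise, up to a bounded interval: they are those that satisfy the M\"untz condition $\sum_n1/\mu_n<\infty$. If the sum is small enough we realize the set exactly, on the whole half-line, with a bounded signal of unit variance that is close to the matched one.

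The closest earlier results on the phase boundary are those of Chen \cite{ChenAT} and Lopatto \cite{Lop}. They show that the de Almeida-Thouless (AT) condition is exact for the Sherrington-Kirkpatrick (SK) model in a centered Gaussian field and in a constant field, respectively. In the second case the boundary is a single increasing curve. Our test for replica symmetry is an adaptation of Lopatto's argument. Aronow and Lopatto \cite{AL} design mixed $p$-spin interactions with any finite number of steps of replica symmetry breaking, and Pei \cite{Pei} studies reentrance of the ferromagnetic boundary. The question of prescribing transition points comes from the thermodynamic formalism, where Kucherenko, Quas and Wolf \cite{KQW} realize any increasing sequence by designing a continuous potential on a shift space (see also \cite{KQ}). Here the interaction is fixed and two-body, only a distribution on the real line can be chosen, and an obstruction appears. To our knowledge, no SK model or inference problem was previously known to alternate infinitely often between replica symmetry and its breaking.

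The results are stated in Section 2 and interpreted in terms of inference in Section 3. They are proved in Section 4. Section 5 compares them with the Gaussian phase diagram, and Section 6 lists what remains open.

\section{Definitions and Main Results}
Call a distribution $P_\xi$ on $\R$ \emph{admissible} if $0<\E\xi^4<\infty$, and set $m:=\E|\xi|$. For $\mu>0$ and $\boldsymbol\sigma\in\{+1,-1\}^N$ let
\begin{equation}\label{ham}
H_N(\boldsymbol\sigma)=-\sum_{i,j=1}^N\Big(\sqrt{\frac{\mu}{2N}}\,z_{ij}+\frac{\mu}{2N}\,\xi_i\xi_j\Big)\sigma_i\sigma_j\,,\qquad
\bar p_N(\mu)=\frac1N\E\log\sum_{\boldsymbol\sigma}e^{-H_N(\boldsymbol\sigma)}\,,
\end{equation}
where $z_{ij}\sim\mathcal N(0,1)$ and $\xi_i\sim P_\xi$ are all independent. Given a probability measure $\chi$ on $[0,1]$, let $\Phi_\chi$ solve
\[
\partial_u\Phi_\chi=-\frac{\beta^2}{2}\big(\partial_y^2\Phi_\chi+\chi([0,u])(\partial_y\Phi_\chi)^2\big)\,,\qquad\Phi_\chi(1,y)=\log\cosh y\,,
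\]
and define
\[
\cP(\chi;\beta,h)=\log2+\E\Phi_\chi(0,h\xi)-\frac{\beta^2}{2}\int_0^1u\,\chi([0,u])\,du\,,\qquad\cP(\beta,h)=\min_\chi\cP(\chi;\beta,h)\,.
\]
The unique minimizer $\chi^*(\beta,h)$ is the Parisi measure. Theorem 1 of \cite{CCM} states that
\begin{equation}\label{var}
p(\mu):=\lim_{N\to\infty}\bar p_N(\mu)=\max_{x\ge0}\varphi(x;\mu)\,,\qquad\varphi(x;\mu):=-\frac{\mu x^2}{2}+\cP(\sqrt\mu,\mu x)\,.
\end{equation}
We restricted the Mattis magnetization $x$ to $x\ge0$ because $\varphi$ is even.

The model is \emph{replica symmetric} at $\mu$ if $\chi^*(\sqrt\mu,\mu\bar x)$ is a Dirac mass for some maximum point $\bar x$ in \eqref{var}. Let $\RSB(P_\xi)$ be the set of $\mu>0$ at which it is not. The boundary $\cT(P_\xi)$ of this set in $(0,\infty)$ is the set of \emph{glass transitions}.

\begin{theorem}[Prescribed transitions]\label{main}
Let $\rho_*$ be an even $C^\infty$ probability density of variance one, supported in $\{\frac9{10}\le|\xi|\le\frac{11}{10}\}$, and let $\eta>0$. There is $c=c(\rho_*,\eta)>0$ with the following property. For every finite or infinite sequence $0<\mu_1<\mu_2<\cdots$ with
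\[
\sum_n\frac1{\mu_n}\le c
\]
there is an even continuous probability density $\rho$ of variance one, supported in $[-\frac{11}{10},\frac{11}{10}]$ and with $\|\rho-\rho_*\|_{L^1}\le\eta$, such that $P_\xi=\rho(\xi)d\xi$ satisfies
\begin{equation}\label{windows}
\RSB(P_\xi)=(\mu_1,\mu_2)\cup(\mu_3,\mu_4)\cup\cdots\,.
\end{equation}
If the sequence has finite odd length, the last interval is unbounded. Moreover $p$ is not real analytic at any $\mu_n$, and on $\RSB(P_\xi)$ every maximum point in \eqref{var} is non-zero.
\end{theorem}

Taking $\rho_*$ concentrated near $\pm1$ and $\eta$ small brings $P_\xi$ arbitrarily close to the Rademacher distribution in the weak topology. The next result shows that summability cannot be dropped, whatever signal is allowed.

\begin{theorem}[M\"untz bound]\label{bound}
For every admissible $P_\xi$ there is $M<\infty$ such that
\[
\sum_{\mu\in\cT(P_\xi),\ \mu>M}\frac1\mu<\infty\,.
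\]
\end{theorem}

\begin{corollary}\label{iff}
For a set $S\subset(0,\infty)$ the following are equivalent:
\begin{enumerate}
\item[i)] $S\cap(M,\infty)=\cT(P_\xi)\cap(M,\infty)$ for some admissible $P_\xi$ and some $M<\infty$;
\item[ii)] $\sum_{\mu\in S,\,\mu>M}1/\mu<\infty$ for some $M<\infty$.
\end{enumerate}
\end{corollary}

\subsection{The generic case}
Fine tuning is needed to place the transitions, but not to have infinitely many of them. Let $z\sim\mathcal N(0,1)$ be independent of $\xi$. We call $(x,q)$ a \emph{retrieval solution} at $\mu$ if $x>0$ and
\begin{equation}\label{cons}
x=\E\,\xi\tanh Y\,,\qquad q=\E\tanh^2Y\,,\qquad Y:=z\sqrt{\mu q}+\mu x\xi\,.
\end{equation}
For such a solution we set
\[
AT(\mu):=\mu\,\E\sech^4Y\,.
\]
Lemmas \ref{crit} and \ref{cont} below show that for all large $\mu$ there is exactly one retrieval solution, and that $\mu\in\RSB(P_\xi)$ if and only if $AT(\mu)>1$.

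\begin{proposition}\label{generic}
Let $\mathcal M$ be the space of probability densities with finite fourth moment, with the complete metric $\int(1+\xi^4)|\rho-\rho'|\,d\xi$.
\begin{enumerate}
\item[i)] If $\rho\in\mathcal M$ is continuous at the origin, then $\lim_{\mu\to\infty}AT(\mu)=4\rho(0)/(3m)$.
\item[ii)] On a dense $G_\delta$ subset of $\mathcal M$ one has $\liminf_{\mu\to\infty}AT(\mu)=0$ and $\limsup_{\mu\to\infty}AT(\mu)=\infty$. All these densities have infinitely many glass transitions.
\end{enumerate}
\end{proposition}

\section{The Transitions in the Mismatched Inference Problem}
Suppose a receiver observes $y_{ij}=\sqrt{\mu/2N}\,\xi_i\xi_j+z_{ij}$, knows $\mu$, and believes the $\xi_i$ to be independent uniform signs. The resulting posterior is the Boltzmann-Gibbs measure of \eqref{ham}. By \cite[Section 3]{CCM}, the cross entropy per site between the true and the assumed law of the observations, with the entropy of the noise removed, converges to
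\[
\frac\mu4\big(1+(\E\xi^2)^2\big)+\log2-p(\mu)\,.
\]
In Theorem \ref{main} the receiver has the correct channel and the correct first three moments of the signal. Nevertheless this limit is singular at each $\mu_n$, and improving the channel can repeatedly drive the posterior into a glassy phase.

The mechanism is as follows; this paragraph is only a guide to the proofs. At large $\mu$ almost every spin is frozen by the signal. The exceptions are the sites with $|\xi_i|\lesssim\mu^{-1/2}$, and these form a spin glass if they are numerous enough. To leading order
\begin{equation}\label{heur}
AT(\mu)\approx\frac43\sqrt{\frac{\mu}{2\pi}}\ \E\,e^{-\mu m^2\xi^2/2}\,.
\end{equation}
Raising $\mu$ thus probes $P_\xi$ on finer and finer scales, much as in the oscillations of the scalar mean square error found by Wu and Verd\'u \cite{WV}. The expectation in \eqref{heur} is a Laplace transform, which explains the M\"untz condition. However, \eqref{heur} is too crude for either theorem: when the transitions are dense, $|AT-1|$ is far smaller than the error of the approximation. We shall therefore continue the full nonlinear equations \eqref{cons} to complex values of the parameters.

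\section{Proofs}
We first reduce replica symmetry to a property of the retrieval solution. We then prove the statements on general signals, and finally carry out the construction. Throughout,
\[
K_w(y):=\sqrt{\frac{w}{2\pi}}\,e^{-wy^2/2}\,,\qquad\re w>0\,,
\]
and all powers are principal.

\subsection{Tools}
We use the following known facts.

\smallskip\noindent(a) $\cP(\beta,h)$ is differentiable in $h$, with derivative $\partial_h\cP(\chi;\beta,h)$ evaluated at $\chi=\chi^*(\beta,h)$ \cite[Section 4.1]{CCM}. The support of $\chi^*(\beta,0)$ contains the origin \cite{AC}.

\smallskip\noindent(b) By the Lata\l a-Guerra lemma \cite[Proposition A.14.1]{Tal}, $s\mapsto s^{-1}\E\tanh^2(y+z\sqrt s)$ is strictly decreasing for every $y$. Hence for $x>0$ the second equation in \eqref{cons} has a unique solution $q(x)\in(0,1)$, which is continuous in $x$, and $q-\E\tanh^2Y$ has the sign of $q-q(x)$.

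\smallskip\noindent(c) Fix $x\ge0$ and $q\in[0,1]$, and let $Y$ be as in \eqref{cons}. Then $\chi^*(\sqrt\mu,\mu x)=\delta_q$ if and only if
\begin{equation}\label{first}
\int_0^1\big(\chi([0,u])-\mathbf 1_{u\ge q}\big)\big(\gamma(u)-u\big)\,du\ge0\quad\text{for all }\chi\,.
\end{equation}
Here $\gamma$ is the mean square of $\partial_y\Phi_{\delta_q}$ along the optimal diffusion. It is continuous and satisfies
\[
\gamma(q)=\E\tanh^2Y\,,\qquad\gamma'(u)\le\mu\Gamma(0)\ \ (u<q)\,,\qquad\gamma'(u)=\mu\Gamma(\mu(u-q))\ \ (u>q)\,,
\]
where, for a Brownian motion $W$,
\[
\Gamma(\tau):=\E\sech^4Y_\tau\,,\qquad dY_\tau=\tanh Y_\tau\,d\tau+dW_\tau\,,\qquad Y_0=Y\,.
\]
Indeed, $\mu/2$ times the integral in \eqref{first} is the directional derivative of the convex functional $\cP(\,\cdot\,;\sqrt\mu,\mu x)$. For a constant field see \cite[Theorem 2]{ChenV} and \cite{JT}, and for the formulas for $\gamma$ see \cite[Lemma 2 and Remark 1]{ChenAT}. The difference quotients are bounded uniformly in the field, so these formulas can be averaged over $\xi$.

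Testing \eqref{first} on Dirac masses near $q$ shows that $\chi^*=\delta_q$ forces $\gamma(q)=q$ and $\mu\Gamma(0)\le1$. Conversely, if $\gamma(q)=q$ and $\mu\Gamma(\tau)\le1$ for all $\tau\ge0$, the integrand in \eqref{first} is non-negative and $\chi^*=\delta_q$. In particular every $\mu\le1$ is replica symmetric.

\smallskip
We also need the odd function $T_s(y):=\E\tanh(y+z\sqrt s)$. For $s,y>0$,
\[
-T_s''(y)=\int_0^\infty(-\tanh''v)\big(K_{1/s}(v-y)-K_{1/s}(v+y)\big)\,dv>0\,.
\]
Differentiating at $y=0$ gives $-T_s'''(0)>0$. Both inequalities hold for $s=0$ too. Hence $T_s(y)/y$ is strictly decreasing in $|y|$ and, by compactness, for each $M$ there are $c_1,c_2>0$ with
\begin{equation}\label{T}
c_1y\le-T_s''(y)\le c_2y\,,\qquad0\le s,y\le M\,.
\end{equation}
Finally, replacing the Parisi measure by $\delta_q$ in \eqref{var} gives
\[
\varphi(x;\mu)\le\varphi_{RS}(x,q):=\log2-\frac{\mu x^2}{2}+\frac{\mu(1-q)^2}{4}+\E\log\cosh Y\,.
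\]

\begin{lemma}\label{crit}
Let $\mu>1$ and let $(x,q)$ be a retrieval solution. Then it is the only one. With $p_{RS}(\mu):=\varphi_{RS}(x,q)$, the following hold.
\begin{enumerate}
\item[i)] If $AT(\mu)>1$, then $\mu\in\RSB(P_\xi)$ and $p(\mu)<p_{RS}(\mu)$.
\item[ii)] Suppose that $\mu(1-q)\le1$, or that $AT(\mu)\le1$ and $\mu q\ge2\log(2\mu)$. Then $x$ is the only maximum point in \eqref{var}, its Parisi measure is $\delta_q$, and $p(\mu)=p_{RS}(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a general point $(x,q)$ we have
\[
\partial_q\varphi_{RS}=\frac\mu2\big(q-\E\tanh^2Y\big)\,,\qquad\partial_x\varphi_{RS}=\mu\big(\E\,\xi T_{\mu q}(\mu x\xi)-x\big)\,.
\]
By (b) and the monotonicity of $T_s(y)/y$, a retrieval solution is a saddle point:
\begin{equation}\label{saddle}
\varphi_{RS}(x',q)<\varphi_{RS}(x,q)\le\varphi_{RS}(x,q')\qquad\text{for }0\le x'\ne x\,,\ q'\in[0,1]\,.
\end{equation}
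Two solutions with different $x$ would each have a value smaller than the other. Together with (b) this gives uniqueness.

\emph{i).} Suppose that a maximum point $\bar x$ has Parisi measure $\delta_{\bar q}$. If $\bar x=0$, then $\bar q=0$ by (a), and (c) gives $\mu\le1$. If $\bar x>0$, then $(\bar x,\bar q)$ is a retrieval solution by (a) and (c), and (c) gives $AT(\mu)\le1$. Both are excluded, so $\mu\in\RSB(P_\xi)$. For any maximum point $\bar x$ it follows that $p(\mu)<\varphi_{RS}(\bar x,q)\le p_{RS}(\mu)$.

\emph{ii).} By (c) and \eqref{saddle} it suffices to show that $\mu\Gamma(\tau)\le1$ for all $\tau$. Since $\tanh Y_\tau$ is a martingale, $U_\tau:=\sech^2Y_\tau$ is a supermartingale. Thus $\Gamma(\tau)\le\E U_0=1-q$, which settles the first case.

In the second case put $s=\mu q$. Let $\E_y$ and $\Gamma_y$ denote $\E$ and $\Gamma$ conditioned on $\mu x\xi=y$. We claim that
\begin{equation}\label{decay}
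\Gamma_y(\tau)\le e^{-\tau/2}\,\Gamma_y(0)+2(1-e^{-\tau/2})\,e^{-s/2}\,.
\end{equation}
For $|y|\le s$ we follow \cite[Proposition 5.5]{Lop}. Girsanov's formula and symmetrization give
\[
e^{\tau/2}\Gamma_y(\tau)=\iint K_{1/\tau}(u-v)\,k(u)\sech^3v\,du\,dv\,,\qquad k(u)=e^{-y^2/2s}K_{1/s}(u)\frac{\cosh(yu/s)}{\cosh u}\,.
\]
The functions $k$ and $\sech^3$ are even and decrease on $[0,\infty)$, so $(k(u)-k(v))(\sech^3u-\sech^3v)\ge0$. Integrating this against $K_{1/\tau}(u-v)$ gives $e^{\tau/2}\Gamma_y(\tau)\le\int k\sech^3=\Gamma_y(0)$.

For $|y|>s$, It\^o's formula and the inequality $\frac92U-6U^2\le1$ give
\[
\Gamma_y'(\tau)+\tfrac12\Gamma_y(\tau)=\E_y\big(\tfrac92U_\tau^2-6U_\tau^3\big)\le\E_yU_0\le\E\sech(s+z\sqrt s)=e^{-s/2}\,,
\]
and \eqref{decay} follows by integration. Averaging \eqref{decay} over $y$, we see that $\mu\Gamma(\tau)$ is at most a convex combination of $AT(\mu)$ and $2\mu e^{-s/2}$. Both are at most one.
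\end{proof}

The next lemma rules out transitions at moderate $\mu$ for signals close to the matched one.

\begin{lemma}\label{low}
For every $M>1$ there is $\kappa>0$ such that, if $\E\xi^2=1$, $|\xi|\le\frac{11}{10}$ and $\mathbb P(|\xi|<\frac9{10})\le\kappa$, then every $\mu\le M$ is replica symmetric.
\end{lemma}

\begin{proof}
Let $0\le s\le M$ and $0<t\le M$. Writing $T_s'(ty)=\int_y^\infty t\,(-T_s''(tv))\,dv$ for $y\geq 0$ and using Fubini's theorem,
\[
\frac1t\,\E\,\xi T_s(t\xi)-\E T_s'(t\xi)=\int_0^\infty\Delta(y)\,t\,(-T_s''(ty))\,dy\,,
\]
where
\[
\Delta(y):=\E\big[|\xi|\min(|\xi|,y)\big]-\mathbb P(|\xi|\le y)=\E\big[\big(1-|\xi|(|\xi|-y)\big)\mathbf 1_{|\xi|>y}\big]\,.
\]
The second expression is non-negative for $y\ge1/5$. For $y\le1/5$ and $\kappa\le1/3$ the first is at least $y/2-\kappa$. By \eqref{T} the integral is at least $t^2\int_0^{1/5}(c_1y^2/2-c_2\kappa y)\,dy$, which is positive for small $\kappa$. Hence, for $1<\mu\le M$ and $0<x\le1$,
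\begin{equation}\label{stein}
\ell(x):=\E\,\xi T_{\mu q(x)}(\mu x\xi)\ge\mu x\,(1-q(x))\,.
\end{equation}
Let $q_0$ be a limit point of $q(x)$ as $x\to0$. Then $q_0=\E\tanh^2Y$ with $Y=z\sqrt{\mu q_0}$. We claim that $\mu(1-q_0)>1$. This is clear if $q_0=0$. Otherwise Gaussian integration by parts gives $\mu q_0(1-q_0)=\E\,Y\tanh Y>q_0$.

Thus $\ell(x)>x$ for some small $x$, while $\ell(1)<1$. So $\ell$ has a fixed point in $(0,1)$, which gives a retrieval solution. By \eqref{stein} it satisfies $\mu(1-q)\le1$, and Lemma \ref{crit} applies.
\end{proof}

We close with an elementary bound. Keeping only the configuration $\sigma_i=\sgn\xi_i$ gives $\cP(\beta,h)\ge hm$. The usual estimate on the maximum of $2^N$ Gaussian variables gives $\cP(\beta,0)\le\log2+\beta\sqrt{\log2}$. Therefore
\begin{equation}\label{mixed}
\varphi(m;\mu)\ge\frac{\mu m^2}{2}>\log2+\sqrt{\mu\log2}\ge\varphi(0;\mu)
\end{equation}
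once $\mu$ exceeds a threshold that depends only on $m$. Beyond it, all maximum points are non-zero.

\subsection{Proofs of Theorem \ref{bound} and Proposition \ref{generic}}

\begin{lemma}[Analytic continuation]\label{cont}
Let $P_\xi$ be admissible. There is $M=M(m)$, continuous in $m>0$, such that a retrieval solution exists for all $\mu>M$, and $x$, $q$, $AT$ extend holomorphically to
\[
\mathcal D:=\{\mu\in\mathbb C:\ |\mu|>M\,,\ \re\mu>|\mu|^{19/20}\}\,.
\]
On $\mathcal D$ one has $|x-m|,|q-1|\le|\mu|^{-1/5}\le\frac12\min(m,1)$ and $|AT|\le|\mu|$. For real $\mu>M$,
\begin{equation}\label{sharp}
\mu\in\RSB(P_\xi)\iff AT(\mu)>1\,.
\end{equation}
\end{lemma}

\begin{proof}
Only the law of $|\xi|$ enters \eqref{cons}, so assume $\xi\ge0$. Put $t=\mu x$ and $w=\mu x^2/q$, so that $Y=t(\xi+z/\sqrt w)$. For $g\in\{\sech^2,\sech^4,1-\tanh\}$ define
\[
J^\pm_g:=\int_0^\infty g(tv)\big(K_w(v-\xi)\pm K_w(v+\xi)\big)\,dv\,.
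\]
Since $\tanh y=\sgn y-(1-\tanh|y|)\sgn y$, the equations \eqref{cons} read
\begin{equation}\label{fix}
x=m-\E\,\xi\erfc\big(\xi\sqrt{w/2}\big)-\E\,\xi J^-_{1-\tanh}\,,\qquad q=1-\E J^+_{\sech^2}\,,
\end{equation}
and $AT=\mu\E J^+_{\sech^4}$.

Now let $t,w$ be complex with positive real parts, and put $\delta=\cos\arg t$. If $\re y=\delta|y|$, then $|1+e^{-2y}|\ge\delta/2$. Indeed, $\re e^{-2y}>0$ for $|y|\le1/2$, and $|e^{-2y}|\le e^{-\delta}$ otherwise. Hence $|g(tv)|\le C\delta^{-4}e^{-2\delta|t|v}$. Moreover $|K_w|\le|w|^{1/2}$ on $\R$, and $|\erfc y|\le C/|y|$ for $|\arg y|\le\pi/4$. Thus, uniformly in $\xi\ge0$,
\begin{equation}\label{J}
|J_g^\pm|\le C\delta^{-5}|w|^{1/2}|t|^{-1}\,,\qquad\big|\xi\erfc\big(\xi\sqrt{w/2}\big)\big|\le C|w|^{-1/2}\,.
\end{equation}
In particular the expectations above are holomorphic in $(t,w)$.

Let $\mu\in\mathcal D$ and let $(x,q)$ lie in the polydisc of radius $|\mu|^{-1/5}$ around $(m,1)$. The arguments of $t$ and $w$ differ from that of $\mu$ by $O(|\mu|^{-1/5})$. For large $M$ their cosines are therefore at least $\frac12|\mu|^{-1/20}$. By \eqref{J}, the right-hand sides of \eqref{fix} are within $O(|\mu|^{-1/4})$ of $(m,1)$, and $\E J^+_{\sech^4}=O(|\mu|^{-1/4})$. By Cauchy's estimates, \eqref{fix} defines a self-map of the polydisc of half the radius with Lipschitz constant $O(|\mu|^{-1/20})$.

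The iterates of this map, started at $(m,1)$, are holomorphic in $\mu$ and real for real $\mu$. For large $M$ they converge uniformly on $\mathcal D$, and the limit is the required solution. Enlarging $M$ ensures $\mu q\ge2\log(2\mu)$ for real $\mu$, so that \eqref{sharp} follows from Lemma \ref{crit}. All constants depend only on $m$, locally uniformly, so $M$ can be chosen continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bound}]
Let $\mu(\zeta)=\zeta+40\,\zeta^{19/20}$. If $M'$ is large and $\re\zeta>M'$, then $|\zeta|/2\le|\mu(\zeta)|\le2|\zeta|$ and
\[
\re\mu(\zeta)\ge40\sin(\pi/40)\,|\zeta|^{19/20}\ge3|\zeta|^{19/20}>|\mu(\zeta)|^{19/20}\,.
\]
So $\mu(\zeta)\in\mathcal D$, and $(AT(\mu(\zeta))-1)/\zeta$ is bounded and holomorphic on the half-plane $\re\zeta>M'$.

If this function vanishes identically, then by \eqref{sharp} there are no large transitions. Otherwise its zeros satisfy the Blaschke condition \cite{Koo}. For the real zeros $\zeta_n>M'+1$ this says $\sum_n1/\zeta_n<\infty$. By \eqref{sharp} every transition beyond $\mu(M'+1)$ equals some $\mu(\zeta_n)$, and $\mu(\zeta_n)\ge\zeta_n$.
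\end{proof}

\begin{proof}[Proof of Proposition \ref{generic}]
\emph{i).} With $t\sim\mu m$ and $w\sim\mu m^2$ as above,
\[
AT(\mu)=\frac1x\int_\R\sech^4y\ (\rho*K_w)(y/t)\,dy\,.
\]
On $|y|\le\sqrt t$ the convolution tends to $\rho(0)$ uniformly. The remaining $y$ contribute $O(\sqrt w\,e^{-4\sqrt t})$. The claim follows from $x\to m$ and $\int\sech^4=4/3$.

\emph{ii).} Let $\rho_j\to\rho$ in $\mathcal M$ and fix $\mu>M(m)$. By Lemma \ref{cont}, for large $j$ the retrieval solutions of $\rho_j$ exist and stay in a compact subset of $\{x>0\}$. Each limit point is a retrieval solution for $\rho$. By uniqueness, $AT(\mu)$ is continuous at $\rho$. It follows that for each $n$ the sets
\[
\{\rho:\ AT(\mu)>n\text{ for some }\mu>n+M(m)\}\,,\qquad\{\rho:\ AT(\mu)<1/n\text{ for some }\mu>n+M(m)\}
\]
are open. They are dense by \emph{i)}, because a density can be set equal to any non-negative constant on a tiny interval around the origin and then normalized. Baire's theorem and \eqref{sharp} conclude the proof.
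\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{iff}}
We add to $\rho_*$ a bump of width $O(\varepsilon)$ at the origin. Its shape is chosen so that $1-AT$ is a positive multiple of a Blaschke product with zeros $\mu_n$. The linearized problem is one of interpolation by Laplace transforms of compactly supported functions, and is classical under the M\"untz condition \cite{Sch,FR}. We solve it in a norm that also controls the nonlinear terms of \eqref{cons}.

For an even function $f$ put $\cL f(\zeta):=\int_\R f(v)K_\zeta(v)\,dv$. We always write $u=v^2/2$, so that
\[
\cL f(\zeta)=\sqrt\zeta\int_0^\infty e^{-\zeta u}\,\frac{f(\sqrt{2u})}{\sqrt{\pi u}}\,du\,.
\]
Let $\Pi=\{\re\zeta\ge1\}$. Let $\cX$ be the complex Banach space of continuous functions on $\Pi$, holomorphic in the interior, with
\[
\|F\|:=\sup_{\zeta\in\Pi}|\zeta|^{3/4}|F(\zeta)|<\infty\,.
\]
If $F$ is continuous on $\partial\Pi$ and $|F|\le L|\zeta|^{-3/4}$ there, define
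\[
\psi_F(u):=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{\zeta u}\zeta^{-1/2}F(\zeta)\,d\zeta\quad(u\in\R)\,,\qquad f_F(v):=\sqrt{\pi u}\,\psi_F(u)\,.
\]
The function $\psi_F$ is continuous and $|\psi_F(u)|\le CLe^u$. For instance, $F=1/\zeta$ gives $f_F=v^2$.

\begin{lemma}\label{space}
\begin{enumerate}
\item[i)] If $F\in\cX$, then $\psi_F=0$ on $(-\infty,0]$, and the supremum defining $\|F\|$ may be restricted to $\partial\Pi$.
\item[ii)] Let $F$ be continuous on $\partial\Pi$ with $|F|\le L|\zeta|^{-3/4}$, and let $\psi_F=0$ on $(-\infty,b]$ for some $b\ge0$. Then $F$ extends to an element of $\cX$ with $|F(\zeta)|\le L|\zeta|^{-3/4}e^{-b(\re\zeta-1)}$.
\item[iii)] For $k\in C_c^\infty((-1,4))$ and $F\in\cX$ put $k\star F:=\cL[k(u)f_F]$. Then $\|k\star F\|\le C\|k\|_{C^4}\|F\|$ and $\psi_{k\star F}=k\psi_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{i).} For the first claim move the line of integration to $\re\zeta\to+\infty$. The second is the Phragm\'en-Lindel\"of principle.

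\emph{ii).} By the Paley-Wiener theorem \cite{Koo}, $\Psi=e^{b(\zeta-1)}\zeta^{-1/2}F$ is the boundary value of a function in the Hardy space $H^2$ of the half-plane. This function is the Poisson integral of $\Psi$, so it is bounded and continuous on $\Pi$. Apply the Phragm\'en-Lindel\"of principle to $\zeta^{5/4}\Psi$.

\emph{iii).} The function $\zeta^{-1/2}(k\star F)$ is the Laplace transform of $k\psi_F$, and is bounded on $\Pi$. On the line $\zeta=1+iy$ it is the convolution of $\zeta^{-1/2}F$ with $\hat k/2\pi$. Since $|\hat k(y)|\le C\|k\|_{C^4}(1+|y|)^{-4}$, the convolution is at most $C\|k\|_{C^4}\|F\|\,|\zeta|^{-5/4}$. The Phragm\'en-Lindel\"of principle and Fourier inversion give the two claims.
\end{proof}

\noindent\emph{The trial densities.} From now on $m:=\int|\xi|\rho_*\,d\xi\in[\frac9{10},1]$. Fix $\theta\in C_c^\infty((-1,4))$ with $0\le\theta\le1$ and $\theta=1$ on $[0,3]$. Fix also real, even, smooth functions $b_0,b_1,b_2$, compactly supported in $\{\rho_*>0\}$, with $\int|\xi|^ib_j\,d\xi=\delta_{ij}$ for $i,j\in\{0,1,2\}$. They exist because $1,\xi,\xi^2$ are linearly independent on every interval. For $0<\varepsilon\le1/4$ and $\|F\|\le1$ define
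\begin{equation}\label{trial}
\begin{gathered}
f(v):=\theta(u)\big(e^{-u}+f_F(v)\big)\,,\qquad\rho_1(\xi):=\frac{3m}{4}f(\xi/\varepsilon)\,,\\
\rho_2:=\rho_*-\sum_{j=0}^2b_j\int|\xi|^j\rho_1\,d\xi\,,\qquad\rho:=\rho_1+\rho_2\,.
\end{gathered}
\end{equation}
The function $\rho$ is even, continuous, supported in $[-\frac{11}{10},\frac{11}{10}]$ and affine in $F$. It may be complex for the moment, but it always satisfies
\[
\int\rho\,d\xi=1\,,\qquad\int|\xi|\rho\,d\xi=m\,,\qquad\int\xi^2\rho\,d\xi=1\,.
\]
Below, $C$ and the implied constants depend only on $\rho_*$ and on fixed auxiliary functions. They do not depend on $\varepsilon$, on $F$ or on the sequence $(\mu_n)$. Note that $|f|\le C$ and
\begin{equation}\label{Lf}
\cL f=1-G+\theta\star F\,,\qquad G(\zeta):=1-\sqrt{\frac{\zeta}{\zeta+1}}+\cL\big[(1-\theta(u))e^{-u}\big](\zeta)\,.
\end{equation}
The last term of $G$ is non-negative for real $\zeta$, and is $O(|\zeta|^{-3/2})$ by two integrations by parts in $u$. Hence
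\begin{equation}\label{G}
|G(\zeta)|\le\frac{C}{|\zeta|}\quad\text{on }\Pi\,,\qquad G(\zeta)\ge\frac1{4\zeta}\quad\text{for real }\zeta\ge1\,.
\end{equation}

Set $\Omega:=[1,\infty)\cup\{\re w\ge\varepsilon^{-2}\}$ and $\omega(w):=|w|^{-1}\max(1,|\varepsilon^2w|^{1/4})$. Observe that $\omega\le1$ on $\Omega$, and that $w/t\in\Omega$ whenever $w\in\Omega$ and $0<t\le1$.

\begin{lemma}\label{watson}
Let $k$ be even and holomorphic on the disc $|\xi|<3/2$, with $|k|\le1$. Then for $w\in\Omega$
\[
\Big|\cL[k\rho](w)-\frac{3m}{4}\,k(0)\,\cL f(\varepsilon^2w)\Big|\le C\omega(w)\,,\qquad|\cL f(\varepsilon^2w)|\le C\,.
\]
\end{lemma}

\begin{proof}
Put $\zeta=\varepsilon^2w$, which is either real or in $\Pi$. The second bound follows from $|f|\le C$ in the first case and from \eqref{Lf} in the second.

The function $k\rho_2$ is supported in $\{\frac9{10}\le|\xi|\le\frac{11}{10}\}$ and is bounded in $C^2$. Two integrations by parts in $\xi^2/2$ give $\cL[k\rho_2](w)=O(|w|^{-3/2})$.

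Write $k(\xi)=k(0)+\xi^2\tilde k(\xi^2)$, with $\tilde k$ holomorphic and bounded by $C$ on the disc of radius $2$. It remains to bound
\[
\varepsilon^2\,\cL\big[v^2\,\tilde k(2\varepsilon^2u)\,f\big](\zeta)\,.
\]
For real $\zeta$ its modulus is at most $C\varepsilon^2\cL[v^2](\zeta)=C/w$. For $\zeta\in\Pi$ it equals
\[
\varepsilon^2\Big\{\big[\tilde k(2\varepsilon^2u)\,\theta(u)\,e^{-u}\big]\star\frac1\zeta+\big[2u\,\tilde k(2\varepsilon^2u)\,\theta(u)\big]\star F\Big\}\,.
\]
By Lemma \ref{space} \emph{iii)} this is $O(\varepsilon^2|\zeta|^{-3/4})=O(\omega(w))$.
\end{proof}

We now solve the consistency equations, using $w=\mu x^2/q$ as the independent variable.

\begin{lemma}\label{solve}
There is $w_0\ge1$, depending only on $\rho_*$, with the following property. If $\varepsilon^{-2}\ge w_0$ and $\|F\|\le1$, there are continuous functions $x_F,q_F,\mu_F,A_F$ on $\Omega\cap\{|w|\ge w_0\}$ such that
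\begin{equation}\label{est}
\begin{gathered}
|x_F-m|+|q_F-1|\le C/|w|\,,\qquad|m^2\mu_F(w)-w|\le C\,,\\
|A_F(w)-\cL f(\varepsilon^2w)|\le C\omega(w)\,.
\end{gathered}
\end{equation}
They are holomorphic in $w$ for $\re w>\varepsilon^{-2}$, and holomorphic in $F$ along complex lines in the open unit ball. If $\rho$ is real, they commute with complex conjugation of $w$. If $\rho\ge0$ and $w$ is real, then $(x_F,q_F)$ is a retrieval solution for $\rho$ at $\mu_F(w)$, and $AT(\mu_F(w))=A_F(w)$.
\end{lemma}

\begin{proof}
For $r,w>0$ define the even functions
\begin{align*}
k_j(\xi)&:=2\int_0^\infty\sech^jy\,\cosh(r\xi y)\,e^{-r^2y^2/2w}\,dy\qquad(j=2,4)\,,\\
k_0(\xi)&:=2\xi\int_0^\infty(1-\tanh y)\sinh(r\xi y)\,e^{-r^2y^2/2w}\,dy\,,
\end{align*}
and set
\begin{align*}
Q(r,w)&:=1-\frac rw\,\cL[k_2\rho](w)\,,\\
X(r,w)&:=m-\frac1w\Big\{2\cL\rho(w)-\int_0^1\cL\rho(w/t)\,dt+r\,\cL[k_0\rho](w)\Big\}\,.
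\end{align*}
Suppose first that $\rho\ge0$, and let $Y=(z\sqrt w+w\xi)/r$. Given $\xi$, the density of $Y$ is $\frac rwK_w(\xi)\,e^{r\xi y-r^2y^2/2w}$. Moreover
\[
|\xi|\erfc\big(|\xi|\sqrt{w/2}\big)=\frac1w\Big\{2K_w(\xi)-\int_0^1K_{w/t}(\xi)\,dt\Big\}\,,
\]
because both sides vanish as $w\to\infty$ and have $w$-derivative $-\xi^2K_w(\xi)/w$. Splitting $\tanh$ as in \eqref{fix}, we obtain
\begin{equation}\label{ident}
\E\tanh^2Y=Q\,,\qquad\E\,\xi\tanh Y=X\,,\qquad\E\sech^4Y=\frac rw\,\cL[k_4\rho](w)\,.
\end{equation}

Return to general $F$. We continue $k_0,k_2,k_4$ to $|r-1|<1/5$, $\re w>0$, $|\xi|<3/2$ by integrating along the ray $\arg y=\frac14\arg w$. On this ray
\[
|\arg(r^2y^2/w)|\le\frac\pi4+2\arcsin\frac15<\frac\pi2\,,
\]
so the Gaussian factor has modulus at most one. The functions $\sech^jy$ and $1-\tanh y$ are $O(e^{-2\cos(\pi/8)|y|})$ there, and $2\cos(\pi/8)>9/5>|r\xi|$. Hence the three functions are uniformly bounded. They are holomorphic in $(r,w,\xi)$, because by Cauchy's theorem the ray can be kept fixed locally. Since $|e^{-a}-1|\le|a|$ for $\re a\ge0$, we also have $k_4(0)=\frac43+O(1/|w|)$.

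Lemma \ref{watson} now gives $|Q-1|+|X-m|\le C/|w|$ for $w\in\Omega$ and $|r-1|<1/5$. If $|w|\ge w_0$ and $w_0$ is large, Cauchy's estimates show that $r\mapsto X/Q$ maps the disc $|r-m|\le1/20$ into itself with Lipschitz constant at most $1/2$. At its fixed point $r=m+O(1/|w|)$ put
\[
x_F=X\,,\qquad q_F=Q\,,\qquad\mu_F=\frac{w}{rx_F}\,,\qquad A_F=\frac{\cL[k_4\rho](w)}{x_F}\,.
\]
The bounds \eqref{est} follow, the last one from Lemma \ref{watson}. The fixed point is the uniform limit of the iterates started at $m$, and inherits their continuity, holomorphy and symmetry. Finally $\mu_Fx_F=w/r$ and $\mu_Fq_F=w/r^2$. So the variable $Y$ in \eqref{ident} is the one in \eqref{cons}, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Enlarge $w_0$, depending only on $\rho_*$, so that the following hold. First, $\mu/2\ge2\log(2\mu)$ and $\mu>1$ whenever $\mu\ge w_0/2$. Second, when $\rho$ and $w\ge w_0$ are real, \eqref{est} implies
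\begin{equation}\label{w0}
q_F\ge\frac12\,,\qquad\frac w2\le\mu_F(w)\le2w\,,\qquad A_F(w)\le\cL f(\varepsilon^2w)+\frac1{10}\ \ \text{if }w\le\varepsilon^{-2}\,.
\end{equation}
We then take $\varepsilon$ small, depending only on $\rho_*$ and $\eta$, and set $c:=m^2\varepsilon^{10}$.

\medskip\noindent\emph{The Blaschke product.} Let $\zeta_n=\varepsilon^2m^2\mu_n$, so that $\sum_n1/\zeta_n\le\varepsilon^8$, and put
\[
B(\zeta):=\prod_n\frac{\zeta_n-\zeta}{\zeta_n+\zeta}\,.
\]
For $\re\zeta\ge0$ the $n$-th factor has modulus at most $1$, and its derivative has modulus at most $2/\zeta_n$. Thus on this half-plane
\begin{equation}\label{B}
|B|\le1\,,\qquad|B'|\le2\varepsilon^8\,,\qquad B(0)=1\,,\qquad|B(iy)|=1\ \ (y\in\R)\,.
\end{equation}
Fix a real even Schwartz function $\phi$ with $\int\phi=1$ and with Fourier transform supported in $[-1,1]$. Define
\[
D(y):=\int_\R\overline{B(i(y-y'))}\,\phi(y')\,dy'\,.
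\]
Then $D$ is bounded and continuous, its spectrum lies in $[-1,1]$, and $|D(y)-\overline{B(iy)}|\le C\varepsilon^8$ by \eqref{B}. For $F\in\cX$ set
\[
R_F(1+iy):=D(y)\,(F-\theta\star F)(1+iy)\,.
\]
The function $\psi_{F-\theta\star F}=(1-\theta)\psi_F$ vanishes on $(-\infty,3]$. Multiplication by $D$ enlarges the support of the Fourier transform by at most $1$ on each side, so $\psi_{R_F}$ vanishes on $(-\infty,2]$. By Lemma \ref{space}, $F\mapsto R_F$ is a bounded linear operator on $\cX$, with
\begin{equation}\label{R}
|R_F(\zeta)|\le C\|F\|\,|\zeta|^{-3/4}e^{-2\re\zeta}\,.
\end{equation}

\medskip\noindent\emph{The fixed point.} For $\|F\|\le1$ and $\zeta\in\Pi$ put
\[
Z_F(\zeta):=\varepsilon^2m^2\mu_F(\zeta/\varepsilon^2)\,,\qquad V_F(\zeta):=A_F(\zeta/\varepsilon^2)-\cL f(\zeta)\,.
\]
By \eqref{est} we have $|Z_F(\zeta)-\zeta|\le C\varepsilon^2\le1/2$ and $\|V_F\|\le C\varepsilon^2$. We look for $F$ such that
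\begin{equation}\label{goal}
1-A_F(\zeta/\varepsilon^2)=B(Z_F(\zeta))\,\big(G(\zeta)+R_F(\zeta)\big)\,,\qquad\zeta\in\Pi\,.
\end{equation}
By \eqref{Lf} this is the equation $F=\mathcal S(F)$, where
\[
\mathcal S(F):=(1-B\circ Z_F)\,G-V_F+\big(F-\theta\star F-(B\circ Z_F)\,R_F\big)\,.
\]
All three terms belong to $\cX$. By \eqref{B},
\[
|1-B(Z_F(\zeta))|\le\min(2,4\varepsilon^8|\zeta|)\le C\varepsilon^2|\zeta|^{1/4}\,,
\]
so by \eqref{G} the first term has norm $O(\varepsilon^2)$. On the line $\zeta=1+iy$ the third term equals $(1-B(Z_F)D)(F-\theta\star F)$. There $|Z_F-iy|\le2$, and hence
\[
B(Z_F)\,D=|B(iy)|^2+O(\varepsilon^8)=1+O(\varepsilon^8)\,.
\]
By Lemma \ref{space} the third term has norm $O(\varepsilon^8)$. We have shown that $\|\mathcal S(F)\|\le C\varepsilon^2$ on the whole unit ball.

Let $F\ne F'$ lie in the closed ball of radius $1/4$, and put $H=(F'-F)/\|F'-F\|$. For each $\zeta\in\Pi$ the function $\lambda\mapsto\zeta^{3/4}\mathcal S(F+\lambda H)(\zeta)$ is holomorphic and bounded by $C\varepsilon^2$ on $|\lambda|<3/4$. Cauchy's estimate on $|\lambda|\le1/2$ gives $\|\mathcal S(F')-\mathcal S(F)\|\le C\varepsilon^2\|F'-F\|$. So for small $\varepsilon$ the map $\mathcal S$ is a contraction of that ball. Since $D(-y)=\overline{D(y)}$, it preserves the symmetry $F(\bar\zeta)=\overline{F(\zeta)}$, which is equivalent to $\psi_F$ being real. We obtain a solution of \eqref{goal} with $\psi_F$ real and $\|F\|\le C\varepsilon^2$. Fix this $F$.

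\medskip\noindent\emph{The signal.} We have $|f_F|\le C\varepsilon^2$ for $u\le4$. For small $\varepsilon$ it follows that
\begin{equation}\label{f}
0\le f(v)\le\tfrac54\,e^{-v^2/2}\,.
\end{equation}
The coefficients of the $b_j$ in \eqref{trial} are $O(\varepsilon)$, and $\rho_*$ is bounded away from zero on their supports. Hence $\rho_2\ge0$. Thus $\rho$ is a probability density of variance one, and $\|\rho-\rho_*\|_{L^1}\le C\varepsilon\le\eta$.

\medskip\noindent\emph{The phases.} Since $\mathbb P(|\xi|<\frac9{10})\le C\varepsilon$, Lemma \ref{low} with $M=2w_0$ shows that for small $\varepsilon$ every $\mu\le2w_0$ is replica symmetric. This agrees with \eqref{windows}, because $\mu_1\ge\varepsilon^{-10}>2\varepsilon^{-2}\ge2w_0$.

Let $\mu>2w_0$. By \eqref{w0} and continuity, $\mu=\mu_F(w)$ for some real $w\ge w_0$. We claim that
\begin{equation}\label{sign}
\sgn\big(1-AT(\mu)\big)=\sgn\prod_n\frac{\mu_n-\mu}{\mu_n+\mu}\,.
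\end{equation}
Put $\zeta=\varepsilon^2w$. If $\zeta\le1$, then $\mu\le2\varepsilon^{-2}<\mu_1$ and the product is positive. In this case \eqref{w0} and \eqref{f} give
\[
AT(\mu)\le\frac54\sqrt{\frac{\zeta}{\zeta+1}}+\frac1{10}\le\frac{5}{4\sqrt2}+\frac1{10}<1\,.
\]
If $\zeta\ge1$, the product equals $B(Z_F(\zeta))$. By \eqref{G} and \eqref{R},
\[
G(\zeta)+R_F(\zeta)\ge\frac1{4\zeta}-C\varepsilon^2e^{-2\zeta}>0\,,
\]
so \eqref{sign} follows from \eqref{goal}. Since $\mu q_F\ge\mu/2\ge2\log(2\mu)$, Lemma \ref{crit} turns \eqref{sign} into \eqref{windows}.

For small $\varepsilon$, the point $\mu_1$ exceeds both the threshold for \eqref{mixed} and the constant $M(m)$ of Lemma \ref{cont}. The first fact shows that the maximum points are non-zero on $\RSB(P_\xi)$. The second shows that $p_{RS}$ is real analytic near each $\mu_n$, because \eqref{cons} gives $p_{RS}'=x^2/2+(1-q^2)/4$. By Lemma \ref{crit}, $p=p_{RS}$ on one side of $\mu_n$ and $p<p_{RS}$ on the other. Hence $p$ is not analytic at $\mu_n$.
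\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
Theorem \ref{bound} shows that \emph{i)} implies \emph{ii)}. Assume \emph{ii)} and fix any $\rho_*$ and $\eta$. For $M$ large enough, $S\cap(M,\infty)$ is a possibly finite or empty increasing sequence whose reciprocals sum to at most $c(\rho_*,\eta)$. Apply Theorem \ref{main} to this sequence; in the empty case its proof runs with $B=1$.
\end{proof}

\section{Phase Diagram}
We compare the results with the diagram of \cite{CCM} for $P_\xi=\mathcal N(0,a)$.

Each half-line $\{\mu>0\}$ with $a\ge1$ lies in the replica symmetric region of that diagram. By Theorem \ref{main}, this conclusion does not follow from the variance, even for bounded symmetric signals close to the matched one. By Proposition \ref{generic}, it is not stable under small perturbations of the Gaussian either. For every $a>0$ there are densities with infinitely many transitions that are arbitrarily close to $\mathcal N(0,a)$ in total variation and in their first four moments.

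For a density that is continuous at the origin, the phase at large $\mu$ is decided by the ratio $4\rho(0)/(3m)$, unless this ratio equals one. For the Gaussian it equals $2/(3a)$. Together with \eqref{mixed}, this shows that for $a<2/3$ and all large $\mu$ the magnetization is non-zero and replica symmetry is broken. This is the mixed phase suggested in \cite{CCM}. For $a>2/3$ all large $\mu$ are replica symmetric. The densities built in Theorem \ref{main} have $\rho(0)=3m/4$, which is the only value compatible with continuity and an unbounded set of transitions.

Corollary \ref{iff} measures how fast the phases can alternate. The transitions of a single signal can be exactly the numbers $n^2$, or exactly the numbers $n\log^2n$, from some index on. They cannot contain an infinite arithmetic progression, or all large primes. No separation is required: by Theorem \ref{main}, any $n$ distinct points above $n/c$ form the transition set of some signal, however close to one another they are.

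\section{Conclusions and Outlooks}
For the Rademacher receiver we have determined, up to a bounded interval, all possible sets of glass transitions. Over the class of signals for which the variational formula of \cite{CCM} was proved, the M\"untz condition is the only restriction on them at large signal-to-noise ratio.

Three questions are left open. Theorem \ref{bound} gives no information on a bounded range of $\mu$, and we do not know whether the number of transitions below a given $M$ is bounded uniformly in the signal. We have shown that the Parisi measure is not a Dirac mass in the intervals \eqref{windows}, but we have not determined its support there. Finally, Theorem \ref{main} produces continuous densities, and it would be interesting to know which transition sets remain possible for real analytic ones.

\end{document}
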